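# Envy-free Policy Teaching with Advance Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy-free (EF) policy teaching when the teacher can give bonuses but cannot impose penalties. Gan, Majumdar, Radanovic, and Singla showed that this task may be impossible if the agents discount the future differently. We ask whether the teacher can remove the obstacle by paying in advance, and at what cost. Let $n$ be the number of agents, $m$ the size of the Markov decision process (MDP), and $\lambda$ the largest horizon $1/(1-\gamma_i)$. We show that 1) if the initial states are never revisited, so that a signing bonus can be paid, an EF solution exists for all rewards and discount factors. 2) The price of fairness (PoF) is then superexponential in the horizon, even in a four-state MDP. It is $\Theta(\lambda^{n+1} n\sqrt m)$ for few agents, and $(\sqrt\lambda/e)^{\lambda}\, e^{O(\ln^2\lambda)}\, n\sqrt m$ for many. 3) If the advance can be paid in two installments, the PoF drops to $\Theta(\lambda^3 n\sqrt m)$. For weak envy-freeness, one installment already gives a PoF of $\Theta(\lambda n\sqrt m)$, whereas no number of installments guarantees strong envy-freeness.

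## 1 Introduction

A teacher can induce an agent to follow a target policy by adding to its rewards. With several agents, the additions may have to be personalized, and one agent may then prefer what another is offered. Gan et al. [1] introduced envy-free policy teaching to address this concern. For a teacher who can only give bonuses, they proved two contrasting results. If the agents share a discount factor, a fair solution exists and the price of fairness is polynomial. If they do not, there may be no fair solution at all.

To see the difficulty, consider a company that pays its contractors a wage while a job is running and a lump sum when it ends. A large lump sum tempts an impatient contractor to close a job that should continue. A large wage tempts a patient contractor to prolong a job that should end. The two need different terms, and different terms invite envy. In the counterexample of [1], the agents face these temptations from the very first step. A real company has one more instrument: it can pay something when the contract is signed. Money is a standard remedy for envy in fair division, and early money appeals most to impatient agents. We therefore ask whether an advance payment always makes fair teaching possible, and how large it has to be.

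### 1.1 Approach and Results

The question can be posed within the model of [1]. We say that an MDP has a *$k$-step lead-in* if the states available at each of the first $k$ steps are available at no other time. Bonuses in these states are the installments of an advance. The rest of the MDP, the rewards, and the discount factors are arbitrary. We consider the three fairness notions of [1]: weak envy-freeness (WEF), EF, and strong envy-freeness (SEF).

- *Existence of an EF Solution.* A one-step lead-in guarantees an EF solution without penalties. An SEF solution may fail to exist however long the lead-in is.
- *Price of a Single Advance.* With a one-step lead-in, each additional agent can multiply the price of EF by $\lambda$. The growth stops at about $\lambda/2$ agents. For large populations we determine the price up to a quasi-polynomial factor: it is $(\sqrt\lambda/e)^\lambda\, n\sqrt m$. In contrast, the price of WEF has the same order as with a common discount factor.
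- *Price of Two Installments.* A second lead-in step reduces the price of EF to $\Theta(\lambda^3n\sqrt m)$. Any fixed number of further steps changes only the constant.

In all the worst-case bounds of [1], EF and SEF have the same price, and WEF is within a polynomial factor of both. A signing bonus separates the three notions: WEF is affordable, EF is possible but can be extremely expensive, and SEF can be impossible.

### 1.2 Related Work

**Policy Teaching** Teaching through reward modification was studied by Zhang and Parkes [2]. The closest work to ours is [1]. Our contracts (Definition 3.2) generalize the scheme in its Theorem 4.3. Our hard instance adapts the loop-or-exit example of its Theorem 4.2 and uses its device of copying states. Heterogeneous discounting has also been studied in preference aggregation [3] and welfare maximization [4], where the task is to choose a policy rather than to design envy-free payments.

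**Fair Division with Subsidies** Halpern and Shah [5] characterized the allocations that money can make envy-free. For additive valuations, one unit of subsidy per agent suffices [6]. Castiglioni et al. [7] use subsidies to restore envy-freeness in contracts for delegated tasks. These models are static, so the timing of a payment plays no role in them.

**Screening** As noted in [1], an EF scheme is a truthful menu. We compute advances with the standard single-crossing and envelope arguments of mechanism design [8, 9]. Tian et al. [10] study dynamic contracts with sign-on bonuses when the cost of effort is private. Our comparison with an exponential function in Lemma B.4 is in the spirit of the $1/e$ criterion for delay differential equations [11].

## 2 Preliminaries

We use the model of [1]. Agent $i\in[n]$ acts in a finite MDP $\langle S,A,R_i,P,\mathbf z,\gamma_i\rangle$, where $\mathbf z$ is the initial distribution and $\gamma_i\in[0,1)$. Only $R_i$ and $\gamma_i$ depend on the agent. Some states may be *terminal*: the process stops there and nothing further is paid. We call $\ell_i=1/(1-\gamma_i)$ the *horizon* of agent $i$ and write $\gamma(\ell)=1-1/\ell$, so that
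$$\gamma(\ell)-\gamma(u)=\frac{\ell-u}{\ell u}.\tag{1}$$

The teacher has a deterministic target policy $\pi^\star$. A *scheme* $\delta=(\delta_i)_{i\in[n]}$ gives each agent an *adjustment* $\delta_i:S\times A\to\mathbb R_{\ge0}$. All adjustments in this paper are non-negative. Let $V_i^\pi(s\mid\delta_j)$ and $Q_i^\pi(s,a\mid\delta_j)$ be the value functions of a policy $\pi$ for reward $R_i+\delta_j$ and discount factor $\gamma_i$. Let $\rho_i^\pi(\delta_j)=\mathbb E_{s\sim\mathbf z}V_i^\pi(s\mid\delta_j)$.

An instance also specifies a margin $\epsilon>0$. A scheme is *feasible* if, for every $i$, every non-terminal $s$, and every $a\neq\pi^\star(s)$,
$$Q_i^{\pi^\star}(s,\pi^\star(s)\mid\delta_i)\ge Q_i^{\pi^\star}(s,a\mid\delta_i)+\epsilon.\tag{2}$$

**Definition 2.1 (Fairness notions [1]).** A scheme is

- *WEF* if $\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^{\pi^\star}(\delta_j)$ for all $i,j$;
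- *EF* if $\rho_i^{\pi^\star}(\delta_i)\ge\max_\pi\rho_i^{\pi}(\delta_j)$ for all $i,j$;
- *SEF* if $\delta_i=\delta_j$ for all $i,j$.

**Cost** The cost of a scheme is $\sum_i\|\delta_i\|$, in the Euclidean norm. Let $\widehat\delta_i$ be the cheapest adjustment satisfying (2) for agent $i$. It pays only for target actions, since deleting any other bonus preserves (2). We write
$$C_i=\|\widehat\delta_i\|,\qquad \mathrm{OPT}=\sum_iC_i,\qquad D_i=\ell_iC_i,\qquad D=\max_iD_i\le\lambda\cdot\mathrm{OPT},$$
where $\lambda$ is an upper bound on the horizons.

**Normalization** Under any policy, the bonuses of $\widehat\delta_i$ are worth between $0$ and $D_i$ to agent $i$. Since $\widehat\delta_i$ satisfies (2), it follows that for all $\pi$, $s$, and $a\ne\pi^\star(s)$,
$$Q_i^{\pi^\star}(s,a\mid0)+\epsilon\le V_i^{\pi^\star}(s\mid0)+D_i,\qquad V_i^{\pi}(s\mid0)\le V_i^{\pi^\star}(s\mid0)+D_i.$$
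Now replace $R_i(s,a)$ by $Q_i^{\pi^\star}(s,a\mid0)-V_i^{\pi^\star}(s\mid0)$. This is potential-based shaping [12]. It shifts all of agent $i$'s values at $s$ by the same amount, so it affects neither feasibility nor fairness. In existence and upper bound proofs we may therefore assume
$$R_i(s,\pi^\star(s))=0,\qquad R_i(s,a)\le D_i-\epsilon\ \text{ for }a\neq\pi^\star(s),\qquad V_i^\pi(s\mid0)\le D_i.\tag{3}$$

## 3 Teaching with a Lead-in

**Definition 3.1 (Lead-in).** An instance has a *$k$-step lead-in* if its non-terminal states can be partitioned into non-empty sets $S_0,\dots,S_k$ such that $\mathbf z$ is supported on $S_0$, and every transition from $S_t$ enters $S_{\min(t+1,k)}$ or a terminal state. We call $S_k$ the *body*.

For $k=1$, this says in essence that the initial states are never revisited. An instance with a lead-in also has every shorter lead-in, since the later layers can be merged into the body.

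Our schemes have two parts. Payments in the body teach the policy, and payments in the lead-in remove envy. For a body state $s$, let $q(s)$ be the probability that action $\pi^\star(s)$ leads to a non-terminal state.

**Definition 3.2 (Contract).** For $w\ge0$ and $v\ge1$, the *contract* $\langle w,v\rangle$ pays $w\,q(s)+wv\,(1-q(s))$ for the target action at each body state $s$, and nothing for other actions.

In expectation, a contract pays a wage $w$ for each compliant step that continues the process, and a lump sum $wv$ for a compliant step that ends it. Let $T_s\in\{1,2,\dots,\infty\}$ be the number of steps until termination from $s$ under $\pi^\star$. Put $\phi_s(\ell)=\mathbb E\,\gamma(\ell)^{T_s-1}$, with $\gamma^\infty=0$.

**Lemma 3.3.** *Suppose that agent $i$ is offered $\langle w,v\rangle$, and let $M=w\max(\ell_i,v)$. At every body state $s$:*

*(a) The value of $\pi^\star$ is $w\,[(1-\phi_s(\ell_i))\,\ell_i+\phi_s(\ell_i)\,v]$.*

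*(b) The bonuses collected by any policy are worth at most $M$. If $w\ge D_i$, the total value of any policy is at most $M$.*

*(c) If $w\,(1-|\ell_i-v|)\ge D_i$, then (2) holds.*

Next, a $k$-step lead-in lets the teacher attach to each offer a polynomial of degree less than $k$ in the recipient's discount factor. Let $\mu$ be the distribution of the state at time $k$ under $\pi^\star$, conditioned on reaching the body. If the body is never reached, let $\mu$ be any distribution on it.

**Lemma 3.4.** *Let $k\in\{1,2\}$. For each $i$, let $\sigma_i$ be an adjustment that pays only for target actions in the body and satisfies (2) for agent $i$ at all body states. Put*
$$G_{ij}=\gamma_i^k\cdot\mathbb E_{s\sim\mu}\max_\pi V_i^\pi(s\mid\sigma_j).$$
*Suppose that real polynomials $p_1,\dots,p_n$ of degree less than $k$ satisfy*
$$p_i(\gamma_i)+G_{ii}\ge p_j(\gamma_i)+G_{ij}\quad\text{for all }i,j.\tag{4}$$
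*Let $K$ bound $D$, all body values $\max_\pi V_i^\pi(s\mid\sigma_j)$, and the absolute values of all coefficients of the $p_j$. Then there is a feasible EF scheme of cost at most $8Kn\sqrt{|S||A|}$. The same holds for WEF if each maximum over $\pi$ is replaced by the value of $\pi^\star$.*

Both lemmas are proved in Appendix A.

## 4 Existence of Fair Solutions

Our first result is that a single advance payment always suffices.

**Theorem 4.1.** *Every instance with a one-step lead-in admits a feasible, non-negative EF scheme. Its cost can be bounded by $8\lambda^{n+1}n\sqrt{|S||A|}\cdot\mathrm{OPT}$.*

*Proof.* The idea is to make each agent's wage equal to the lump sum of the preceding agent. Order the agents so that $\ell_1\le\dots\le\ell_n$, and set
$$w_1=D,\qquad w_{j+1}=w_j\ell_j,\qquad\sigma_j=\langle w_j,\ell_j\rangle.$$
By Lemma 3.3, $\sigma_j$ satisfies (2) for agent $j$ in the body, $G_{jj}=\gamma_jw_j\ell_j$, and $G_{ij}\le\gamma_iw_j\max(\ell_i,\ell_j)$. Hence
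$$G_{ij}-G_{jj}\le\begin{cases}w_j(\ell_i-\ell_j)&\text{if }i>j,\\-w_{j+1}(\gamma_j-\gamma_i)&\text{if }i<j.\end{cases}$$
Define
$$U_j=\sum_{t<j}w_t(\ell_{t+1}-\ell_t)=\sum_{t<j}w_{t+2}(\gamma_{t+1}-\gamma_t),$$
where the two sums agree by (1). The wages are non-decreasing. So the first sum gives $U_i-U_j\ge w_j(\ell_i-\ell_j)$ for $i>j$, and the second gives $U_j-U_i\le w_{j+1}(\gamma_j-\gamma_i)$ for $i<j$.

In both cases $U_i-U_j\ge G_{ij}-G_{jj}$. This is (4) for the constants $p_j=U_j-G_{jj}$. Lemma 3.4 applies with $K=w_{n+1}\le\lambda^{n+1}\mathrm{OPT}$. □

The theorem does not extend to SEF. We show this with the instance in Figure 1, which also yields all of our lower bounds.

| State | Action $a$ (target) leads to | Action $b$ leads to |
|---|---|---|
| lead-in state, not in the last layer | a uniform state of the next layer | the same |
| lead-in state in the last layer | a uniform exit state | the same |
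| exit state | the terminal state | $s_*$ |
| loop state $s_*$ | $s_*$ | a uniform exit state |

**Figure 1:** There are $k$ lead-in layers of $L$ states each, $L$ exit states, one loop state, and one terminal state. The initial state is uniform on the first layer. Action $b$ has reward $-\epsilon$ and action $a$ has reward $0$, except that $R_1(s_*,a)=-1$. Paying agent 1 a bonus of 1 at $(s_*,a)$ is feasible, so $0<\mathrm{OPT}\le1$ for all discount factors.

**Theorem 4.2.** *For every $k$, there is a two-agent instance with a $k$-step lead-in that admits no feasible, non-negative SEF scheme.*

*Proof.* Take Figure 1 with $L=1$, $\ell_1=2$, and $\ell_2=5$. Let $w$ and $y$ be the common bonuses for action $a$ at the loop state and the exit state. Constraint (2) for agent 1 at the loop state gives $2(w-1)\ge y/2$. For agent 2 at the exit state it gives $y\ge4w$. These inequalities are incompatible. □

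## 5 Price of Fairness

Let $\mathrm{PoEF}_k(n,m,\lambda)$ be the supremum of
$$\frac{\min\{\mathrm{cost}(\delta):\delta\text{ is non-negative, feasible, and EF}\}}{\mathrm{OPT}}$$
over instances with a $k$-step lead-in, $n$ agents, $|S||A|\le m$, and all horizons at most $\lambda$. The ratio is $\infty$ if no such scheme exists, and $1$ if $\mathrm{OPT}=0$. We define $\mathrm{PoWEF}_k$ and $\mathrm{PoSEF}_k$ likewise. Throughout, $n\ge2$, $m\ge2k+6$, and $\lambda$ is sufficiently large. Hidden constants depend only on $k$.

For WEF, a lead-in gives the same bound as a common discount factor does in [1].

**Theorem 5.1.** $\mathrm{PoWEF}_k(n,m,\lambda)=\Theta(\lambda\cdot n\cdot\sqrt m)$ *for every fixed $k\ge1$.*

For EF, the exponential cost in Theorem 4.1 cannot be avoided. This is our main result.

**Theorem 5.2.** *As $\lambda\to\infty$, uniformly in $n$ and $m$,*
$$\mathrm{PoEF}_1(n,m,\lambda)=\lambda^{(1+o(1))\min(n+1,\ \lambda/2)}\cdot n\cdot\sqrt m.$$
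*More precisely,*
$$\mathrm{PoEF}_1(n,m,\lambda)=\begin{cases}\Theta(\lambda^{n+1}\cdot n\cdot\sqrt m)&\text{if }6n^3\le\lambda,\\[2pt] (\sqrt\lambda/e)^{\lambda}\cdot e^{O(\ln^2\lambda)}\cdot n\cdot\sqrt m&\text{if }n\ge\lambda^2.\end{cases}$$

The proofs are in Appendix B, and we give the intuition here. In Figure 1, suppose that an agent of horizon $\ell$ receives a lump sum $y$ at the exit. It must also be offered a wage of about $y/\ell$ at the loop, or it would leave the loop. An agent of horizon $\ell+3$ could take this offer, enter the loop, and gain about $y/\ell$.

The teacher has to match this gain without making the first agent envious. A signing bonus alone cannot do so, because both agents value it equally. The teacher must use the lump sum, on which their valuations differ by only about $3/\ell^2$ per unit. The second agent's lump sum is thus of order $\ell y$. That in turn requires a higher wage, which tempts a third agent, and so on. The argument can be repeated whenever the horizon increases by a little more than 2.

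### 5.1 PoF with a Longer Lead-in

A second installment is worth more to patient agents, just as the lump sum is. Unlike the lump sum, it creates no temptation in the body, so the costs no longer compound.

**Theorem 5.3.** $\mathrm{PoEF}_k(n,m,\lambda)=\Theta(\lambda^3\cdot n\cdot\sqrt m)$ *for every fixed $k\ge2$.*

The proof is in Appendix C. Table 1 collects the bounds.

| | PoWEF | PoEF | PoSEF |
|---|---|---|---|
| Identical $\gamma$ [1] | $\Theta(\lambda)$ | $\Theta(\lambda^2)$ | $\Theta(\lambda^2)$ |
| Arbitrary $\gamma$, no lead-in [1] | $\infty$ | $\infty$ | $\infty$ |
| Arbitrary $\gamma$, $k=1$ | $\Theta(\lambda)$ | $\lambda^{(1+o(1))\min(n+1,\lambda/2)}$ | $\infty$ |
| Arbitrary $\gamma$, fixed $k\ge2$ | $\Theta(\lambda)$ | $\Theta(\lambda^3)$ | $\infty$ |

**Table 1:** The PoF with non-negative adjustments, divided by $n\sqrt m$.

## 6 Conclusion

We showed that an advance payment makes envy-free teaching possible without penalties, however much the agents' discount factors differ. Its cost depends sharply on the payment schedule: the worst-case price is superexponential in the horizon with one installment and cubic with two. It would be interesting to find the best dependence on $k$ when the lead-in grows with the horizon, and to remove the remaining factor $e^{O(\ln^2\lambda)}$ in Theorem 5.2.

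**Limitations** The lower bounds are worst-case statements, and particular instances may be much cheaper. As in [1], the teacher knows the agents' parameters, must teach the target action at every state, and cannot pay after termination. The agents are risk-neutral and cannot borrow against future bonuses.

## A Contracts and Advance Payments

*Proof of Lemma 3.3.* (a) A compliant trajectory of length $T$ is worth
$$w(1+\gamma_i+\dots+\gamma_i^{T-2})+wv\gamma_i^{T-1}=w\big[(1-\gamma_i^{T-1})\ell_i+\gamma_i^{T-1}v\big].$$
Taking expectations gives the formula.

(b) Since $M\ge w\ell_i$, we have $w+\gamma_iM\le M$. Apply the Bellman optimality operator to the function that equals $M$ on the body and $0$ on terminal states. The target action yields $q(s)(w+\gamma_iM)+(1-q(s))wv\le M$. Any other action yields at most $\gamma_iM$ if only bonuses are counted. By (3), it yields at most $D_i+\gamma_iM$ in total, which is at most $M$ if $w\ge D_i$. Both claims follow from monotonicity of the operator.

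(c) By (3) and (a), a non-target action has Q-value at most
$$D_i-\epsilon+\gamma_iM\le D_i-\epsilon+M-w\le w\min(\ell_i,v)-\epsilon.$$
The target action has Q-value at least $w\min(\ell_i,v)$. □

*Proof of Lemma 3.4.* Write $p_j(\gamma)=\sum_{t<k}p_{j,t}\gamma^t$, and let $\alpha_t$ be the probability that $\pi^\star$ reaches $S_t$. Set $K_{k-1}=3K$, and set $K_0=7K$ if $k=2$. Extend $\sigma_j$ to $\delta_j$ by paying
$$K_t+(\alpha_k/\alpha_t)\,p_{j,t}$$
for the target action in $S_t$, for each $t<k$, where $0/0=0$. All entries of $\delta_j$ lie in $[0,8K]$, which gives the cost bound.

Consider any agent $i$ under any $\delta_j$. In $S_{k-1}$, the target action is worth between $2K$ and $5K$, and any other action at most $(K-\epsilon)+K$. If $k=2$, then in $S_0$ the target action is worth at least $6K$, and any other action at most $(K-\epsilon)+5K$. These estimates hold whether the agent continues with $\pi^\star$ or optimally.

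So the scheme is feasible, and optimal play follows $\pi^\star$ during the lead-in. Consequently,
$$\max_\pi\rho_i^\pi(\delta_j)=\sum_{t<k}\alpha_t\gamma_i^tK_t+\alpha_k\big(p_j(\gamma_i)+G_{ij}\big).$$
By (4), this is largest for $j=i$, where it is attained by $\pi^\star$. For WEF, apply the same argument with continuation $\pi^\star$ only. □

## B PoF Bounds

All lower bounds use Figure 1 with $L=\lfloor(m-4)/(2k+2)\rfloor=\Theta(m)$. We may take $\epsilon=0$ in this instance. Indeed, $\mathrm{OPT}\le1$, so if the PoF is finite, then for every $\epsilon>0$ some fair feasible scheme costs at most the PoF. The constraints are closed and continuous in $\epsilon$. A limit point of these schemes as $\epsilon\to0$ therefore satisfies them with $\epsilon=0$ and obeys the same cost bound.

Given such a scheme, let $w_j=\delta_j(s_*,a)$. Let $y_j$ be the average of $\delta_j(\cdot,a)$ over the exit states, and $b_{j,t}$ its average over $S_t$. Define
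$$F_j(\gamma)=\sum_{t<k}b_{j,t}\gamma^t+y_j\gamma^k.$$
The Cauchy–Schwarz inequality gives
$$\|\delta_j\|\ge\sqrt{L/(k+1)}\cdot F_j(1),\tag{5}$$
and feasibility at $s_*$ gives
$$w_j\ge\gamma_jy_j/\ell_j+\mathbf 1[j=1].\tag{6}$$

### B.1 PoWEF

**Lemma B.1.** $\mathrm{PoWEF}_k(n,m,\lambda)=\Omega(\lambda\cdot n\cdot\sqrt m)$.

*Proof.* Give every agent horizon $\lambda$, and write $\gamma=\gamma(\lambda)$. Redirect both actions in the last lead-in layer to $s_*$. This change preserves $\mathrm{OPT}\le1$, (5), and (6).

For $i\ge2$, feasibility at the exit states gives $y_i\ge\gamma\lambda w_i$. As agent $i$ does not envy agent 1,
$$F_i(1)\ge\sum_{t<k}b_{i,t}\gamma^t+\gamma^k\lambda w_i\ge\gamma^k\lambda w_1\ge\gamma^k\lambda.$$
Summing (5) over $i\ge2$ proves the claim. □

**Lemma B.2.** $\mathrm{PoWEF}_k(n,m,\lambda)=O(\lambda\cdot n\cdot\sqrt m)$.

*Proof.* It suffices to treat $k=1$. Order the agents by horizon and put $w_j=C_1+\dots+C_{j-1}$. On the body, let $\sigma_j=\widehat\delta_j+\langle w_j,\ell_j\rangle$. For agent $j$, the contract adds exactly $w_j\ell_j$ to each target Q-value and at most $\gamma_jw_j\ell_j$ to the others. So (2) is preserved.

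On target actions, $\langle w_{j+1},\ell_{j+1}\rangle$ exceeds $\langle w_j,\ell_j\rangle$ by at least $C_j$. Hence $\sigma_{j+1}\ge\sigma_j$ pointwise.

Let $f_j(\gamma)$ be $\gamma$ times the value of $\pi^\star$ from $\mu$, under $\sigma_j$ and discount factor $\gamma$. Then $f_{j+1}-f_j$ is non-negative and non-decreasing. Set $p_n=0$ and $p_j=p_{j+1}+(f_{j+1}-f_j)(\gamma_j)$. The difference $(p_{j+1}+f_{j+1})-(p_j+f_j)$ is non-positive for $\gamma\le\gamma_j$ and non-negative for $\gamma\ge\gamma_j$. Thus $p_j+f_j(\gamma_i)$ is largest at $j=i$, which is (4).

Finally, $0\le p_j\le f_n(\gamma_n)$, and all body values of $\pi^\star$ are at most $\ell_n(C_n+w_n)$. Lemma 3.4 applies with $K=\lambda\cdot\mathrm{OPT}$. □

Lemmas B.1 and B.2 prove Theorem 5.1.

### B.2 PoEF

In Figure 1, an agent who is offered $\delta_j$ can follow $\pi^\star$, or it can play $b$ at the exit and then remain in the loop. Hence EF implies
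$$F_i(\gamma_i)\ge F_j(\gamma_i)\quad\text{for all }i,j,\tag{7}$$
$$F_i(\gamma_i)\ge F_j(\gamma_i)+\gamma_i^k\big((\ell_i-1)w_j-y_j\big)\quad\text{for all }i\ge2\text{ and all }j.\tag{8}$$

Now let $k=1$, let all horizons be at least 2, and put $U_i=F_i(\gamma_i)$. Since $F_j(\gamma_i)=U_j+(\gamma_i-\gamma_j)y_j$, applying (7) in both directions gives
$$(\gamma_i-\gamma_j)y_j\le U_i-U_j\le(\gamma_i-\gamma_j)y_i.\tag{9}$$
Combining (8), (6), and $\gamma_i(\ell_i-1)\ge\ell_i-2$ gives, for $i\ge2$,
$$U_i-U_j\ge\frac{\gamma_jy_j}{\ell_j}(\ell_i-\ell_j-2)+\mathbf 1[j=1]\,(\ell_i-2).\tag{10}$$
Also, $F_j(1)\ge F_j(\gamma_j)\ge F_i(\gamma_j)\ge y_i/2$ for all $i,j$. By (5),
$$\mathrm{cost}(\delta)=\Omega\big(n\sqrt m\cdot\max_iy_i\big).\tag{11}$$

**Lemma B.3.** *If $2\le N\le n$, $d>2$, $\ell\ge2$, and $\ell+Nd\le\lambda$, then*
$$\mathrm{PoEF}_1(n,m,\lambda)=\Omega\big(\ell^{N+1}(1-2/d)^N\cdot n\cdot\sqrt m\big).$$

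*Proof.* Take $\ell_1=\ell$, $\ell_2=\ell+2$, and $\ell_{j+1}=\ell_j+d$ for $2\le j<N$. Give any remaining agents horizon $\lambda$.

By (10), $U_2-U_1\ge\ell$. So (9) and (1) give $y_2\ge\ell^3/2$. For $2\le j<N$, the same inequalities give
$$y_{j+1}\ge\frac{\ell_j\ell_{j+1}}{d}\cdot\frac{\gamma_jy_j}{\ell_j}(d-2)\ge\ell\,(1-2/d)\,y_j,$$
because $\gamma_j\ell_{j+1}\ge\gamma_j(\ell_j+2)\ge\ell_j$. The claim follows from (11). □

**Lemma B.4.** *If $n\ge\lambda^2$, then $\mathrm{PoEF}_1(n,m,\lambda)\ge(\sqrt\lambda/e)^\lambda\cdot\lambda^{-O(1)}\cdot n\cdot\sqrt m$.*

*Proof.* Space the horizons equally from $\ell_1=2$ to $\ell_n=\lambda$. The spacing is at most $1/\lambda$. Let $U$ be the piecewise linear function with $U(\ell_i)=U_i$, and let $U'$ denote its left derivative. By (9), $U$ is non-decreasing. For $u\in(\ell_{j-1},\ell_j]$, (9) and (1) give $U'(u)\le y_j/(\ell_{j-1}\ell_j)$, and hence
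$$\gamma_jy_j/\ell_j\ge(\ell_{j-1}-1)U'(u)\ge(u-2)U'(u).$$

Inequality (10) is affine in $\ell_i$, so it extends by interpolation to every point of $[\ell_j,\lambda]$. Put $\tau=2+1/\lambda$. Whenever $\xi\ge0$ and $u+\tau+\xi\le\lambda$, we obtain
$$U(u+\tau+\xi)-U(u)\ge\xi\,\gamma_jy_j/\ell_j\ge\xi\,(u-2)\,U'(u).\tag{12}$$

Let $Y=U-U(61)$. For the index $j$ associated with $u=61$, (9) and (10) give $y_j\ge U_j-U_1\ge\ell_j-2$. The first inequality of (12), with $\xi=1$, then gives $Y(65)\ge1/2$.

On $[61,\lambda]$, define
$$r(u)=\frac{\ln(u-6)-1}{\tau}\ge1,\qquad\Phi(u)=\exp\int_{61}^ur(x)\,dx.$$
Let $u$ maximize $Y/\Phi$. Then $u>61$, $Y(u)>0$, and $U'(u)\ge r(u)Y(u)$.

We claim that $u>\lambda-4$. Otherwise, take $\xi=1/r(u)$ and $\bar u=u+\tau+\xi\le u+4\le\lambda$. By (12), $Y(\bar u)\ge(u-1)Y(u)$. On the other hand, $r$ is concave, so
$$\ln\frac{\Phi(\bar u)}{\Phi(u)}\le(\tau+\xi)r(u)+8r'(u)\le\ln(u-6)+\frac4{u-6}<\ln(u-1).$$
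The last step uses $\ln\frac{u-1}{u-6}\ge\frac5{u-1}$ and $u\ge61$. This contradicts the choice of $u$ and proves the claim.

It follows that
$$y_n\ge U_n-U_1\ge Y(u)\ge\frac{\Phi(\lambda-4)}{2\Phi(65)}=\exp\Big(\frac\lambda2\ln\lambda-\lambda-O(\ln\lambda)\Big).$$
The lemma follows from (11). □

The matching upper bound has to hold in every MDP. To obtain it, we let the wage grow smoothly with the horizon and tune the lump sum to the expected discounted duration of the target policy.

**Lemma B.5.** *For all $n$, $\mathrm{PoEF}_1(n,m,\lambda)\le(\sqrt\lambda/e)^\lambda\cdot e^{O(\ln^2\lambda)}\cdot n\cdot\sqrt m$.*

*Proof.* Let $T$ be the number of steps until termination under $\pi^\star$, starting from $\mu$. For $x\in[1,\lambda]$, put
$$\psi(x)=\mathbb E\,\gamma(x)^T,\qquad h(x)=1-\psi(x),\qquad H(x)=x\,h(x)=\mathbb E\sum_{0\le t<T}\gamma(x)^t.$$
These functions are smooth. Both $\psi$ and $H$ are non-decreasing, $H\ge1$, and $H'(x)\le h(x)=H(x)/x$.

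Let $\eta=1/\lambda$ and define
$$r(u)=\frac1{2(1-\eta)}\int_0^1\ln(55+u\xi)\,d\xi,\qquad\Phi(u)=\exp\int_1^ur(x)\,dx,\qquad\kappa(u)=\frac{1-1/H(u)}{r(u)}.$$
The function $r$ is increasing and at least 2. In particular, for all $\ell,u\in[1,\lambda]$,
$$\Phi(\ell)\ge\Phi(u)\,e^{r(u)(\ell-u)}.\tag{13}$$
Moreover, $0\le\kappa\le1/2$ and $\kappa'\le H'/(H^2r)\le1/2$.

An agent of horizon $u$ receives the contract $\langle w(u),v(u)\rangle$, where
$$w(u)=\lambda D\cdot u\,\Phi'(u),\qquad v(u)=u+1-\eta-\kappa(u).$$
Both functions are increasing. We have $\eta\,w(u)\ge D$ and $0\le v(u)-u\le1-\eta$.

**Feasibility** Put
$$u_-=v(u)-1+\eta=u-\kappa(u),\qquad u_+=v(u)+1-\eta.$$
By Lemma 3.3(c), the contract for $u$ satisfies (2) in the body for every agent with horizon in $[u_-,u_+]$. This interval contains $u$.

**Gains from Deviating** Write $\ell=\ell_i$ and $u=\ell_j$. By Lemma 3.3(a), following $\pi^\star$ under the contract for $u$ gives agent $i$ the following value from $\mu$, discounted by one step:
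$$f(\ell,u)=w(u)\big[\ell-1+\psi(\ell)(v(u)-\ell)\big].$$
We claim that $G_{ij}\le f(\ell,u)+g(\ell,u)$, where
$$g(\ell,u)=w(u)\cdot\begin{cases}\ell-u_+&\text{if }\ell>u_+,\\0&\text{if }u_-\le\ell\le u_+,\\(\gamma(\ell)-\psi(\ell))(u_--\ell)&\text{if }\ell<u_-.\end{cases}$$
In the middle case, equality holds because $\pi^\star$ is optimal.

For the other cases, consider the first state $s$ at which an optimal policy deviates. By (3) and Lemma 3.3(b), its value there is at most
$$D+\gamma(\ell)\,w(u)\max(\ell,v(u))\le w(u)\big[\max(\ell,v(u))-1+\eta\big].$$

- If $\ell>u_+$, compliance at $s$ is worth at least $w(u)v(u)$. So the gain is at most $w(u)(\ell-u_+)$.
- If $\ell<u_-$, the displayed bound equals $w(u)u_-$. Lemma 3.3(a) and $v(u)\ge u_-$ show that the gain at $s$ is at most $w(u)(1-\phi_s(\ell))(u_--\ell)$. Now $\ell(1-\phi_s(\ell))$ is the value of $\pi^\star$ for the non-negative reward $q$. Therefore the expected discounted value of $1-\phi_s(\ell)$ at the first deviation is at most $\mathbb E_{s\sim\mu}[1-\phi_s(\ell)]$. Multiplying this last quantity by $\gamma(\ell)$ gives $\gamma(\ell)-\psi(\ell)$.

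This proves the claim.

**Fairness** The derivative of $f$ in its first argument is
$$f_1(x,u)=w(u)\big[h(x)+(v(u)-x)\psi'(x)\big].$$
Set $p_j=\int_1^{\ell_j}f_1(x,x)\,dx-f(\ell_j,\ell_j)$. To establish (4), it suffices to show that
$$\Delta:=\int_u^\ell\big[f_1(x,x)-f_1(x,u)\big]dx\ \ge\ g(\ell,u).\tag{14}$$
Below, $r$, $H$, and $\kappa$ without arguments are evaluated at $u$, and $X=r|\ell-u|$.

*Case 1: $\ell\ge u$.* For $x\ge u$, we have $w(x)\ge w(u)$ and $v(x)-x\ge\max(0,v(u)-x)$. Thus
$$f_1(x,x)-f_1(x,u)\ge(w(x)-w(u))h(x)\ge\lambda DH\,(\Phi'(x)-\Phi'(u)).$$
Integrating and using (13),
$$\Delta\ge\lambda D\,\Phi(u)\,H\,(e^X-1-X)\ge0.$$
This proves (14) for $\ell\le u_+$. For $\ell>u_+$, we have $g(\ell,u)=\lambda D\,\Phi(u)\,u\,(X-c)$, where $c=2(1-\eta)r-(1-1/H)$. It remains to show that
$$X-\frac Hu(e^X-1-X)\le c.$$
The left side is largest at $e^X=1+u/H$, where it equals $\int_0^1\ln(1+u\xi/H)\,d\xi$. This integral is at most
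$$\int_0^1\ln(3+u\xi)\,d\xi-\ln\min(H,3)\le2(1-\eta)r-(1-1/H)=c.$$

*Case 2: $\ell<u$.* For $x\le u$, we have $w(u)\ge w(x)$ and $v(u)-x\ge v(x)-x\ge0$. Thus
$$f_1(x,u)-f_1(x,x)\ge(w(u)-w(x))h(x)\ge0.\tag{15}$$
This proves (14) for $\ell\ge u_-$.

For $x<u_-$, the definitions simplify to
$$(f+g)(x,u)=w(u)\big[\gamma(x)u_-+(1-\eta)\psi(x)\big].$$
Since $u_-/x^2\ge1/u$ and $v(x)-x\le1-\eta$, we get
$$\partial_x(f+g)(x,u)-f_1(x,x)\ge w(u)/u-w(x)h(x).\tag{16}$$

Suppose that $\ell<u_-$. Integrate (16) over $[\ell,u_-]$ and (15) over $[u_-,u]$. Using $g(u_-,u)=0$ and $h(x)\ge H/u$, we obtain
$$\Delta-g(\ell,u)\ge\frac{w(u)}u\big[\kappa H+u_--\ell\big]-\int_\ell^uw(x)h(x)\,dx.$$
The first term equals $\lambda D\,\Phi(u)\,[(1-1/H)(H-1)+X]$. The integral is at most $\lambda DH(\Phi(u)-\Phi(\ell))$, which by (13) is at most $\lambda D\,\Phi(u)\,H(1-e^{-X})$. Inequality (14) now follows from
$$H(1-e^{-X})-X\le H-1-\ln H\le(H-1)(1-1/H).$$

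**Cost** All body values are at most $K=(\lambda+1)w(\lambda)$. Since $0\le f_1(x,x)\le w(\lambda)(1+\psi'(x))$, we also have $|p_j|\le K$. So Lemma 3.4 applies, and $K\le\lambda^{O(1)}\Phi(\lambda)\cdot\mathrm{OPT}$. Finally,
$$\int_0^1\ln(55+u\xi)\,d\xi=\ln u-1+O\Big(\frac{\ln(2u)}u\Big).$$
Integrating over $u$ gives $\ln\Phi(\lambda)=\frac\lambda2\ln\lambda-\lambda+O(\ln^2\lambda)$. □

*Proof of Theorem 5.2.* All the upper bounds follow from Theorem 4.1 and Lemma B.5. Lemma B.4 gives the lower bound for $n\ge\lambda^2$.

If $6n^3\le\lambda$, apply Lemma B.3 with $N=n$, $d=2n$, and $\ell=\lambda-2n^2$. Then $(1-2/d)^n\ge1/4$, and $\ell^{n+1}\ge\lambda^{n+1}/2$ by Bernoulli's inequality.

For general $n$, apply Lemma B.3 with $\ell=\lambda/\ln\lambda$, $d=2+1/\ln\lambda$, and $N=\min(n,\lfloor(\lambda-\ell)/d\rfloor)$. The logarithm of $\ell^{N+1}(1-2/d)^N$ is at least $(N+1)(\ln\lambda-O(\ln\ln\lambda))$, and $N+1\ge(1-o(1))\min(n+1,\lambda/2)$. □

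## C PoF Bounds with a Longer Lead-in

**Lemma C.1.** $\mathrm{PoEF}_k(n,m,\lambda)=\Omega(\lambda^3\cdot n\cdot\sqrt m)$ *for every fixed $k$.*

*Proof.* Use Figure 1 with $\ell_1=\lambda-3$ and $\ell_i=\lambda$ for $i\ge2$. We have
$$(\lambda-1)\gamma_1/\ell_1=(\ell_1+2)(\ell_1-1)/\ell_1^2\ge1.$$
So (6) gives $(\lambda-1)w_1-y_1\ge\lambda-1$. By (7), $F_i(\gamma_1)\le F_1(\gamma_1)\le F_1(\gamma_i)$ for $i\ge2$. Together with (8), this yields
$$\gamma_i^k(\lambda-1)\le F_i(\gamma_i)-F_i(\gamma_1)\le k(\gamma_i-\gamma_1)F_i(1)=\frac{3k\,F_i(1)}{\lambda(\lambda-3)}.$$
Hence $F_i(1)=\Omega(\lambda^3)$ for all $i\ge2$, and (5) completes the proof. □

**Lemma C.2.** $\mathrm{PoEF}_k(n,m,\lambda)=O(\lambda^3\cdot n\cdot\sqrt m)$ *for every $k\ge2$.*

*Proof.* It suffices to treat $k=2$. Divide the horizons into cells $[c,c+1)$, for $c=1,\dots,\lfloor\lambda\rfloor$, with midpoints $v_c=c+1/2$. Call agent $i$ *near* cell $c$ if $|\ell_i-v_c|\le3/4$. Every agent is near its own cell and at most one other. Agents in cell $c$ receive $\langle w_c,v_c\rangle$, where
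$$w_c=4\sum_{i\text{ near }c}D_i.$$
Thus $\sum_cw_c\le8\lambda\cdot\mathrm{OPT}$. We index the offers by cells.

**Feasibility** By Lemma 3.3(c), the contract of cell $c$ satisfies (2) in the body for every agent near $c$.

**Fairness** Let $T$ be the termination time of $\pi^\star$ from $\mu$. The value of compliance under the contract of cell $c$, discounted by two steps, is
$$f_c(\gamma)=w_c\,\mathbb E\big[\gamma^2+\dots+\gamma^T+v_c\gamma^{T+1}\big].$$
On $[0,\gamma(\lambda)]$ we have $\sum_tt\gamma^{t-1}\le\lambda^2$ and $(T+1)\gamma^T\le\lambda$. Hence $0\le f_c'\le3\lambda^2w_c$.

If $i$ is near $c$, then $G_{ic}=f_c(\gamma_i)$. Otherwise, Lemma 3.3(a), Lemma 3.3(b), and (3) give
$$G_{ic}\le f_c(\gamma_i)+w_c|\ell_i-v_c|+D_i.\tag{17}$$

Let $\theta_c=\gamma(c+1)$. Define affine functions by $p_1=0$ and, for $c<\lfloor\lambda\rfloor$,
$$p_{c+1}(\gamma)=p_c(\gamma)+6\lambda^2(w_c+w_{c+1})(\gamma-\theta_c)+f_c(\theta_c)-f_{c+1}(\theta_c).$$
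Put $Z_c=p_c+f_c$. Then $Z_{c+1}-Z_c$ vanishes at $\theta_c$ and has derivative at least $3\lambda^2(w_c+w_{c+1})$.

Walk from agent $i$'s own cell to another cell $c$. By (1), crossing the boundary $\beta$ between cells $\beta-1$ and $\beta$ lowers $Z(\gamma_i)$ by at least
$$3(w_{\beta-1}+w_\beta)\,|\ell_i-\beta|.\tag{18}$$
This proves (4) if $i$ is near $c$. If it is not, two distinct terms in the sum of (18) along the walk cover the two extra terms of (17):

- The last boundary crossed is at distance $|\ell_i-v_c|-1/2$ from $\ell_i$. This exceeds both $1/4$ and $|\ell_i-v_c|/3$. So the term containing $w_c$ is at least $w_c|\ell_i-v_c|$.
- The first boundary crossed at distance more than $1/4$ is at distance at most $5/4$. Hence $i$ is near the cell $c'\ne c$ that the walk leaves at this boundary. So $w_{c'}\ge4D_i$, and the corresponding term is at least $D_i$.

Thus (4) holds. All coefficients and body values are $O(\lambda^2\sum_cw_c)=O(\lambda^3\cdot\mathrm{OPT})$, so Lemma 3.4 gives the bound. □

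Lemmas C.1 and C.2 prove Theorem 5.3.
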